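# Plain SGD Is Nearly Optimal under Hidden Convexity with a Lipschitz Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of minimizing a non-smooth function that becomes convex after an unknown change of coordinates. We assume that the Jacobian of this transformation is Lipschitz with a bounded inverse, and that the stochastic gradients and the initial sublevel set are bounded. Bhaskara, Cutkosky, Kumar, and Purohit gave an algorithm with $O(\epsilon^{-3})$ iteration complexity for this problem and asked if the convex complexity $\epsilon^{-2}$ is attainable. We show that plain SGD with a constant step size attains it up to one logarithm: its last iterate is $\epsilon$-suboptimal, with high probability, after $O(\epsilon^{-2}\log(1/\epsilon))$ steps. We also show that this is the exact dimension-free complexity of constant-step SGD. Unlike in the convex case, no averaging of the iterates removes the logarithm. For unconstrained problems, the upper bound continues to hold when the gradients are misaligned by an unknown, slowly varying positive definite matrix.

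## 1 Introduction

Stochastic gradient descent (SGD) minimizes a Lipschitz convex function at the rate $N^{-1/2}$, where $N$ is the number of gradient evaluations, and no algorithm does better (Nemirovski and Yudin, 1983). Many objectives in reinforcement learning, control, and revenue management are convex only in coordinates that the algorithm cannot access. They have the form $f(x)=C(P(x))$, where $C$ is convex and $P$ is an unknown invertible map. This property is called *hidden convexity*.

The known rates for such functions are polynomially slower than the convex rate. Fatkhullin et al. (2023) prove a rate of $\tilde O(N^{-1/3})$ for projected SGD when $f$ is weakly convex and $P^{-1}$ is Lipschitz. Bhaskara et al. (2025) assume that $P$ is bi-Lipschitz with a Lipschitz Jacobian, and obtain $O(N^{-1/3})$ by restarting SGD in a sequence of small balls. They leave open whether the convex rate can be matched. Other approaches use extra information about $P$, such as its Jacobian (Sakos et al., 2023) or samples of a separable transformation (Chen et al., 2024).

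There is reason to suspect that SGD itself is the obstacle. In the hidden coordinates it follows a position-dependent metric. If this metric is the Hessian of a regularizer, then gradient descent approximates mirror descent (Ghai et al., 2022) and has $O(\sqrt N)$ regret. Without this condition, an adversary can force linear regret (Barakat et al., 2026). Similarly, for gradients multiplied by a position-dependent matrix, the $\tilde O(N^{-1/2})$ analysis of Bhaskara et al. (2025) relies on momentum. In this work we show that, on a fixed objective, the lack of a compatible regularizer costs SGD only a logarithmic factor.

**Contributions and Applications.** We summarize the results here; the formal assumptions are in Section 3. All our upper bounds require a Lipschitz Jacobian with a bounded inverse, bounded stochastic gradients, and a bounded sublevel set. The function $C$ need not be smooth, and convex constraints are allowed if their image under $P$ is convex. The Lipschitz Jacobian is assumed by Bhaskara et al. (2025), but not by Fatkhullin et al. (2023).

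(I) HIDDEN CONVEXITY: With a suitable constant step size, the last iterate of projected SGD has error $O(\sqrt{\log N/N})$, both with high probability and in expectation (Theorem 3.5 and Corollary 4.1). This answers the question of Bhaskara et al. (2025) up to the logarithm. The last iterate of the constant-step method has the same worst-case rate on convex functions (Zamani and Glineur, 2023).

(II) MISALIGNED GRADIENTS: In the unconstrained case, the same theorem allows the expected gradient to be multiplied by an unknown, uniformly positive definite matrix that is Lipschitz in $x$. Thus a single algorithm, without momentum or restarts, handles approximate preconditioning and hidden convexity, even when both are present.

(III) THE EXACT RATE: For every constant step size, we construct a noiseless instance on which every convex combination of the iterates has error $\Omega(\sqrt{\rho\log N/N})$ (Theorem 5.1). Here $\rho\in[1,N^{1/4}]$ is the Lipschitz constant of the Jacobian, the dimension is $O(N)$, and the other parameters are absolute constants. This matches (I) in both $N$ and $\rho$.

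**Organization.** Section 3 proves the convergence theorem, and Section 4 derives its applications. Section 5 proves the lower bound.

## 2 Notation and Preliminaries

We minimize $f$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$, possibly $\mathbb R^d$ itself. We assume that a minimizer $x_\star$ exists and write $f_\star=f(x_\star)$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_B^2=x^\top Bx$ for a symmetric positive definite (SPD) matrix $B$. For iterates $x_t$, we abbreviate $f_t=f(x_t)$.

*Projections.* Let $\Pi_{\mathcal X}$ be the Euclidean projection onto $\mathcal X$, and let $\mathcal B(x,\delta)=\{y\in\mathcal X:\|y-x\|\le\delta\}$. A vector $\nu$ is *normal* at $x\in\mathcal X$ if $\langle\nu,y-x\rangle\le0$ for all $y\in\mathcal X$. The vector $z-\Pi_{\mathcal X}[z]$ is normal at $\Pi_{\mathcal X}[z]$.

*Constants.* The symbols $\lesssim$ and $O(\cdot)$ in our proofs hide factors that depend only on the condition number $\kappa$ defined below. For unbiased gradients $\kappa=1$, so these factors are absolute. Step sizes may depend on the problem parameters and on $N$.

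## 3 Convergence of SGD

**(A) Oracle & Assumptions.**

- We have $f=C\circ P$, where $P$ is a continuously differentiable diffeomorphism defined on an open set containing $\mathcal X$. The set $P(\mathcal X)$ is convex, and $C$ is convex on it, with a subgradient $\nabla C$ at each point.
- The Jacobian $J$ of $P$ satisfies $\|J(x)^{-1}\|\le1/\beta$ and $\|J(x)-J(y)\|\le\rho\|x-y\|$ on $\mathcal X$. We write $\nabla f(x)=J(x)^\top\nabla C(P(x))$.
- Given $x$, the oracle returns $h(x)$ with $\|h(x)\|\le H$. Conditioned on the past, $\mathbb E[h(x)]=A(x)\nabla f(x)$. The matrix $B(x)=A(x)^{-1}$ is SPD, has eigenvalues in $[1,\kappa]$, and is $\rho_A$-Lipschitz in $x$. If $\mathcal X\ne\mathbb R^d$, we require $A\equiv I$.
- There are $\Delta,D>0$ with $f(x_0)-f_\star\le\Delta\le\kappa HD$ such that $\|P(x)-P(x_\star)\|\le\beta D$ whenever $f(x)-f_\star\le\Delta$.

Note that $\|\nabla f\|\le\kappa H$. By Lemma 3.1(a) below, the condition $\Delta\le\kappa HD$ is automatic when $\Delta=f(x_0)-f_\star$. We set
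$$\gamma=\frac1D+\frac\rho\beta+\rho_A,\qquad\Lambda=\gamma D .$$

---
**Algorithm 1** Projected SGD with a Constant Step Size.

**Require:** Starting point $x_0\in\mathcal X$, step size $\eta$.

1: **for** $t=0,1,2,\dots$ **do**

2: $\quad h_t\leftarrow h(x_t)$ and $x_{t+1}\leftarrow\Pi_{\mathcal X}[x_t-\eta h_t]$

---

**Overview of Techniques.** The convex analysis of SGD pairs the gradient with $x-u$, for a comparator $u$. This field is the gradient of $\frac12\|x-u\|^2$, so its sum along the trajectory telescopes. Hidden convexity gives us instead the field
$$v(x,u)=J(x)^{-1}(P(x)-P(u)),$$
which need not be a gradient. What fails to telescope is a line integral along the trajectory. Bounding this integral term by term charges for the *length* of the trajectory, and confines the analysis to balls of radius about $\epsilon$.

We charge instead for the *area* that the trajectory encloses, as Stokes' theorem suggests. We bound the area by a discrete form of the energy of Douglas (1931), using a subdivision argument in the style of Young (1936). To bound the energy, we use past iterates as comparators at all time lags at once. This produces more line integrals, but their coefficients are small enough to close an induction on balls of radius $\Theta(1/\gamma)$, independent of $\epsilon$.

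Several other ingredients are adapted from earlier work. Past iterates are used as comparators by Shamir and Zhang (2013), and our last-iterate weights are in the spirit of Zamani and Glineur (2023). The absorption of martingale variance into the quantity being bounded follows Harvey et al. (2019) and Liu and Zhou (2024). The passage from progress in a ball to global progress follows Bhaskara et al. (2025), although our balls appear only in the analysis.

We begin with the properties of $v$; the proof is in Appendix A. Define
$$W(x,u)=B(x)v(x,u),\qquad\psi(x,u)=W(x,u)-B(u)(x-u).$$

**Lemma 3.1.** *Let $x,y,u\in\mathcal X$.*

*(a) $f(x)-f(u)\le\langle\nabla f(x),v(x,u)\rangle$, and $\langle\nu,v(x,u)\rangle\ge0$ for every $\nu$ normal at $x$.*

*(b) $\|v(x,u)-(x-u)\|\le\frac\gamma2\|x-u\|^2$.*

*(c) If $\|x-u\|,\|y-u\|\le r\le1/\gamma$, then $\|\psi(x,u)-\psi(y,u)\|\le6\kappa\gamma r\|x-y\|$.*

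*(d) If $\lambda\in[0,1]$ and $\lambda\|v(x,y)\|\le1/(4\gamma)$, then some $z\in\mathcal X$ satisfies $\|z-x\|\le2\lambda\|v(x,y)\|$ and $f(z)\le(1-\lambda)f(x)+\lambda f(y)$.*

Next, define the *energy* of the trajectory on a time interval $[a,b]$ by
$$E_{a,b}=\sum_{a\le s<t\le b}\frac{\|x_t-x_s\|^2}{(t-s)^2}.$$
We call $[a,b]$ *$q$-regular* if
$$\|x_t-x_s\|^2\le q(t-s)\quad\text{and}\quad E_{s,t}\le q(t-s)\qquad\text{for all }a\le s<t\le b.$$
Line integrals over regular intervals are small.

**Lemma 3.2.** *Suppose that $[a,b]$ is $q$-regular, and that vectors $\psi_a,\dots,\psi_b$ satisfy $\|\psi_t-\psi_s\|\le L\|x_t-x_s\|$ for all $s,t$. Then*
$$\Big|\sum_{j=a}^{b-1}\langle\psi_{j+1}-\psi_a,\,x_{j+1}-x_j\rangle\Big|\le8Lq(b-a).$$

*Proof.* Let $S(s,t)$ denote the same sum for the interval $[s,t]$. For $s<k<t$,
$$S(s,t)=S(s,k)+S(k,t)+\langle\psi_k-\psi_s,x_t-x_k\rangle .$$
The last term has absolute value at most $\frac L2(\|x_k-x_s\|^2+\|x_t-x_k\|^2)$. Also, $|S(j,j+1)|\le L\|x_{j+1}-x_j\|^2$.

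Cut $[a,b]$ at its interior integers, one at a time, in a uniformly random order. Let $\mathcal T$ be the set of intervals that appear during this process, including $[a,b]$. Then
$$|S(a,b)|\le\frac{3L}2\sum_{[s,t]\in\mathcal T}\|x_t-x_s\|^2 .$$
An interval with $a<s<t<b$ appears exactly when $s$ and $t$ are both cut before all the integers between them. This has probability $2/((t-s)(t-s+1))$, so these intervals contribute at most $2E_{a,b}$ to the expected sum. An interval sharing exactly one endpoint with $[a,b]$ appears with probability $1/(t-s)$, so each of these contributes at most $q$. Including $[a,b]$ itself, the expected sum is at most $2E_{a,b}+3q(b-a)\le5q(b-a)$. $\square$

The next lemma is our replacement for the basic inequality of convex SGD. We state it for a weighted sum over many time intervals, so that a single concentration bound covers the whole sum.

**Lemma 3.3.** *Fix $\delta\le1/(2\gamma)$, a point $u\in\mathcal B(x_0,\delta)$, and $\ell,V>0$. Let $u_0=u$ and $u_s=x_s$ for $s\ge1$. Fix finitely many weights $w_{s,t}\ge0$, for $0\le s<t$, and let $\bar w_{s,j}=\sum_{t>j}w_{s,t}$. With the convention $0/0=0$, suppose that*
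$$\sum_{s<j}\bar w_{s,j}^2/w_{s,j}\le V\qquad\text{for all }j .$$
*Then the following holds with probability at least $1-e^{-\ell}$. For all $q,n$ such that the weights vanish for $t>n$, the interval $[0,n]$ is $q$-regular, and $qn\le\delta^2$,*
$$
\begin{aligned}
&\sum_{s<t}w_{s,t}\Big(\frac14\|x_t-u_s\|^2+\eta\sum_{j=s}^{t-1}(f_j-f(u_s))\Big)\\
&\qquad\lesssim V\eta^2H^2\ell+\sum_{s<t}w_{s,t}\Big(\|x_s-u_s\|^2+(t-s)\big(\eta^2H^2+\gamma q\,r_{s,t}\big)\Big),
\end{aligned}\tag{1}
$$
*where $r_{s,t}=\|x_s-u_s\|+\sqrt{q(t-s)}$.*

*Proof.* Let $\xi_j=h_j-A(x_j)\nabla f(x_j)$ and $Y_j=\sum_{s<j}\bar w_{s,j}W(x_j,u_s)$. The vector $Y_j$ is determined before $h_j$ is drawn, and $|\langle h_j,Y_j\rangle|\le H\|Y_j\|$. By Hoeffding's lemma, for any fixed $\zeta>0$,
$$\mathbb E\exp\Big(\sum_j\big(-\zeta\eta\langle\xi_j,Y_j\rangle-\tfrac12\zeta^2\eta^2H^2\|Y_j\|^2\big)\Big)\le1 .$$
Take $\zeta=1/(8\kappa^2V\eta^2H^2)$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
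$$-\eta\sum_j\langle\xi_j,Y_j\rangle\le\frac1{16\kappa^2V}\sum_j\|Y_j\|^2+8\kappa^2V\eta^2H^2\ell.\tag{2}$$
The rest of the proof is deterministic.

Fix $s<t\le n$. The points $x_s,\dots,x_t$ are within distance $r_{s,t}\le2\delta\le1/\gamma$ of $u_s$. On these points, Lemma 3.1(b,c) shows that $W(\cdot,u_s)$ is $7\kappa$-Lipschitz and that $\|W(x_j,u_s)\|\le2\kappa\|x_j-u_s\|$. Since $\|x_{j+1}-x_j\|\le\eta H$, Lemma 3.1(a) gives, for $s\le j<t$,
$$
\begin{aligned}
\eta(f_j-f(u_s))+\eta\langle\xi_j,W(x_j,u_s)\rangle&\le\eta\langle h_j,W(x_j,u_s)\rangle\\
&\le\langle\eta h_j,W(x_{j+1},u_s)\rangle+7\kappa\eta^2H^2\\
&\le\langle x_j-x_{j+1},W(x_{j+1},u_s)\rangle+7\kappa\eta^2H^2 .
\end{aligned}
$$
For the last step, the vector $x_j-\eta h_j-x_{j+1}$ is zero if $\mathcal X=\mathbb R^d$. Otherwise it is normal at $x_{j+1}$, and $W=v$.

Now write $W(x,u_s)=B(u_s)(x-u_s)+\psi(x,u_s)$ and sum over $j$. The linear part telescopes and contributes at most
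$$\tfrac12\|x_s-u_s\|_{B(u_s)}^2-\tfrac12\|x_t-u_s\|_{B(u_s)}^2 .$$
By Lemmas 3.1(c) and 3.2, the other part contributes at most
$$48\kappa\gamma r_{s,t}\,q(t-s)+\|\psi(x_s,u_s)\|\,\|x_t-x_s\| .$$
Since $\psi(u_s,u_s)=0$, the last product is at most $6\kappa\gamma\|x_s-u_s\|^2\delta\lesssim\|x_s-u_s\|^2$. The noise term with $j=s$ is $O(\|x_s-u_s\|^2+\eta^2H^2)$ in absolute value. Therefore
$$
\begin{aligned}
\frac12\|x_t-u_s\|^2+\eta\sum_{j=s}^{t-1}(f_j-f(u_s))\le{}&-\eta\sum_{s<j<t}\langle\xi_j,W(x_j,u_s)\rangle\\
&+O\Big(\|x_s-u_s\|^2+(t-s)(\eta^2H^2+\gamma q\,r_{s,t})\Big).
\end{aligned}
$$
Multiply by $w_{s,t}$ and sum. The noise terms add up to the left side of (2). By Cauchy–Schwarz,
$$\|Y_j\|^2\le4\kappa^2V\sum_{s<j}w_{s,j}\|x_j-u_s\|^2 .$$
So the first term on the right of (2) is at most $\frac14\sum_{s<t}w_{s,t}\|x_t-u_s\|^2$, and (1) follows. $\square$

We now prove the key technical lemma. It says that SGD gains a constant fraction of the decrease available in a ball of radius $\Theta(1/\gamma)$, unless that decrease is below the noise level. From now on, fix $N\ge1$ and $p\in(0,1)$, and let
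$$\ell=\log(8N^3/p).$$

**Lemma 3.4.** *There are constants $\theta,\lambda,c\in(0,1)$, depending only on $\kappa$, with the following property. Suppose $\gamma\eta H\ell\le c$. For an arbitrary starting point $x_0\in\mathcal X$, let*
$$\delta=\theta/\gamma,\qquad G=f_0-\min_{\mathcal B(x_0,\delta)}f,\qquad\Gamma=\max\{G,\ \eta H^2\ell/\theta\}.$$
*There is an integer $1\le M\le\delta^2/(\eta\Gamma)$, determined by $x_0$, such that with probability at least $1-p/N$:*

*(i) $f_t\le f_0+\Gamma$ for all $t\le\min\{M,N\}$;*

*(ii) if $M\le N$, then $f_M\le f_0-\lambda G+\lambda\Gamma/2$.*

*Proof.* We first apply Lemma 3.3 with three families of weights. For now, $q,\Gamma>0$ and $\delta\le1/(2\gamma)$ are arbitrary. Suppose that $n\le N+1$, that $[0,n]$ is $3q$-regular, and that $3qn\le\delta^2$. We account for the failure probabilities at the end.

*Step 1: the last iterate.* Let $n\ge2$, and let $u\in\mathcal B(x_0,\delta)$ satisfy $f(u)\le f_0$. Take $w_{s,t}=\pi_s$ for $s<t\le n$, where
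$$\pi_0=\frac2{n(n-1)},\qquad\pi_s=\frac4{(n-s+1)(n-s)(n-s-1)}\ \ (1\le s\le n-2),\qquad\pi_{n-1}=0 .$$
The partial sums $\bar\pi_j=\sum_{s\le j}\pi_s$ equal $2/((n-j)(n-j-1))$ for $j\le n-2$, and $\bar\pi_{n-1}=1$. Thus $\bar\pi_j\le4/(n-j)^2$. Since $\bar w_{s,j}=(n-j)\pi_s$, we may take $V=4$.

For $1\le j\le n-2$, we have $(n-j)\bar\pi_j=\pi_j(n-j)(n-j+1)/2$, so $f_j$ cancels on the left of (1). The function values that remain are
$$\sum_{s\le j<n}(n-j)\pi_s(f_j-f(u_s))=f_{n-1}-f(u)+\frac{2(f_0-f(u))}{n-1}\ \ge\ f_{n-1}-f(u).$$
For the right side of (1), we have $\sum_tw_{0,t}\lesssim1/n$, and
$$\sum_{s<t}w_{s,t}(t-s)=\sum_{j<n}(n-j)\bar\pi_j\lesssim\ell,\qquad
\sum_{s<t}w_{s,t}(t-s)r_{s,t}\lesssim\delta+\sqrt q\sum_{k=1}^nk^{-1/2}\lesssim\delta .$$
Hence, for a constant $K_0\ge1$ depending only on $\kappa$,
$$\eta(f_{n-1}-f(u))\le K_0\Big(\frac{\|x_0-u\|^2}n+\eta^2H^2\ell+\gamma\delta q\Big).\tag{3}$$

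*Step 2: displacement and energy.* Suppose in addition that $|f_j-f_0|\le\Gamma$ for all $j<n$. Take $u=x_0$, fix $0\le a<b\le n$, and let $m=b-a$.

For the displacement, take $w_{a,b}=1$ and $w_{a,t}=1/m$ for $a<t<b$. The total weight is at most $2$, and we may take $V=4m$. The function values contribute at least $-4\eta m\Gamma$ to the left of (1). The right side is $O(m(\eta^2H^2\ell+\gamma\delta q))$.

For the energy, take $w_{s,t}=(t-s)^{-2}$ for $a\le s<t\le b$. Then $\bar w_{s,j}\le1/(j-s)$, so we may take $V=m$. Also,
$$\sum w_{s,t}(t-s)\lesssim m\ell,\qquad\sum w_{s,t}(t-s)r_{s,t}\lesssim m\sqrt{qm}\lesssim m\delta .$$
The function values nearly cancel at each lag $k=t-s$. Indeed, shifting a block of consecutive indices by $i$ replaces at most $i$ of them, so
$$\sum_{i=0}^{k-1}\ \sum_{s=a}^{b-k}(f_{s+i}-f_s)\ge-\sum_{i=0}^{k-1}2\Gamma i\ge-k^2\Gamma .$$
After we multiply by $\eta k^{-2}$ and sum over $k\le m$, their contribution is at least $-\eta m\Gamma$.

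Enlarging $K_0$ if necessary, these two choices of weights give
$$\max\{\|x_b-x_a\|^2,\ E_{a,b}\}\le K_0(b-a)\big(\eta\Gamma+\eta^2H^2\ell+\gamma\delta q\big).\tag{4}$$

*Step 3: induction.* Set
$$\lambda=\frac1{768K_0^2},\qquad\theta=\frac\lambda{12K_0^2},\qquad q=2K_0\eta\Gamma,\qquad M=\Big\lfloor\frac{\delta^2}{3q}\Big\rfloor-1,$$
with $\delta$ and $\Gamma$ as in the statement. Then $q\ge\eta^2H^2$, and
$$K_0(\eta^2H^2\ell+\gamma\delta q)\le3K_0^2\theta\eta\Gamma=\lambda\eta\Gamma/4.\tag{5}$$
Lemma 3.1(a,b) gives $G\le2\kappa H\delta$. So $q\le\delta^2/6$ if $c$ is small enough. It follows that $1\le M\le\delta^2/(\eta\Gamma)$ and $M+1\ge\delta^2/(6q)$.

We claim that for every $n\le\min\{M,N\}+1$, the interval $[0,n]$ is $q$-regular and $|f_j-f_0|\le\Gamma$ for $j<n$. This is trivial for $n=0$. Suppose it holds for $n-1$. One step has length at most $\sqrt q$, so for $s<n$,
$$\|x_n-x_s\|^2\le q\big(\sqrt{n-1-s}+1\big)^2\le2q(n-s),$$
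$$E_{s,n}\le E_{s,n-1}+\sum_{j=s}^{n-1}\frac{2q}{n-j}\le3q(n-s).$$
Thus $[0,n]$ is $3q$-regular, and $3qn\le\delta^2$ by the choice of $M$. In particular $x_{n-1}\in\mathcal B(x_0,\delta)$, so $f_{n-1}\ge f_0-\Gamma$. If $n\ge2$, then (3) with $u=x_0$ and (5) give $f_{n-1}\le f_0+\Gamma$; for $n=1$ this is trivial. Now Step 2 applies, and (4) and (5) show that $[0,n]$ is in fact $q$-regular. This proves the claim and (i).

*Step 4: descent.* Let $y$ minimize $f$ on $\mathcal B(x_0,\delta)$. Then $\|v(x_0,y)\|\le2\delta$. By Lemma 3.1(d), there is a point $u\in\mathcal X$ with $\|u-x_0\|\le4\lambda\delta$ and $f(u)\le f_0-\lambda G$. If $M\le N$, then (3) with $n=M+1$ gives
$$f_M\le f_0-\lambda G+192K_0^2\lambda^2\Gamma+\lambda\Gamma/4=f_0-\lambda G+\lambda\Gamma/2 .$$

Finally, we used Lemma 3.3 for at most $2N+(N+1)(N+2)\le8N^2$ choices of weights and comparator, all determined by $x_0$. The total failure probability is at most $8N^2e^{-\ell}=p/N$. $\square$

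We can now prove the main result.

**Theorem 3.5.** *Assume (A). There is a constant $K$, depending only on $\kappa$, such that the following holds whenever $K\Lambda\eta H^2\ell\le\Delta$. With probability at least $1-p$, Algorithm 1 satisfies*
$$f(x_t)-f_\star\le K\Big(\frac{D^2}{\eta t}+\Lambda\eta H^2\ell\Big)\qquad\text{for all }1\le t\le N .$$

*Proof.* Since $\Delta\le\kappa HD$, the hypothesis gives $\gamma\eta H\ell\le\kappa/K$. This is at most $c$ for large $K$.

Divide the run into consecutive stages, where the length $M_k$ of stage $k$ is given by Lemma 3.4 applied to its starting point. The stages begin at stopping times, and at most $N$ of them begin before time $N$. By conditioning on the past and taking a union bound, the lemma holds for all these stages with probability at least $1-p$. We work on this event.

Let $\Delta_k$ be the suboptimality at the start of stage $k$, and let $G_k\le\Delta_k$ and $\Gamma_k$ be the quantities in the lemma. Put
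$$\epsilon_0=\frac{2D}\delta\cdot\frac{\eta H^2\ell}\theta=\frac{2\Lambda\eta H^2\ell}{\theta^2}.$$
We have $\delta\le D$, and $2\epsilon_0\le\Delta$ for large $K$. If $\Delta_k\le\Delta$, then the starting point $x$ of stage $k$ satisfies $\|v(x,x_\star)\|\le D$. Lemma 3.1(d), with the fraction $\delta/(2D)$, then gives
$$G_k\ge\frac{\delta\Delta_k}{2D}.\tag{6}$$

Consider a stage with $\Delta_k\le\Delta$ that ends by time $N$.

*Case 1: $\Delta_k\ge\epsilon_0$.* By (6), $\Gamma_k=G_k$. Hence $\Delta_{k+1}\le\Delta_k-\lambda G_k/2$.

*Case 2: $\Delta_k<\epsilon_0$.* Here $\Gamma_k\le\epsilon_0$. Hence $\Delta_{k+1}\le2\epsilon_0$.

In both cases $\Delta_{k+1}\le\max\{\Delta_k,2\epsilon_0\}$. By induction, $\Delta_k\le\Delta$ for every stage under consideration.

Now let $x_t$ be produced during stage $k$. Lemma 3.4(i) gives $f_t-f_\star\le2\Delta_k+\epsilon_0$, so we are done if $\Delta_k\le2\epsilon_0$. Otherwise $\Delta_i>2\epsilon_0$ for all $i\le k$. By (6) and Case 1,
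$$M_i\le\frac{2D\delta}{\eta\Delta_i}\quad(i\le k),\qquad\frac1{\Delta_{i+1}}-\frac1{\Delta_i}\ge\frac{\lambda\delta}{4D\Delta_i}\quad(i<k).$$
Summing over the stages,
$$t\le\sum_{i<k}M_i+M_k\le\frac{8D^2}{\lambda\eta\Delta_k}+\frac{2D^2}{\eta\Delta_k}.$$
Therefore $\Delta_k\lesssim D^2/(\eta t)$. $\square$

## 4 Applications

We first balance the two terms of Theorem 3.5.

**Corollary 4.1.** *Assume (A), and let $\eta=D/(H\sqrt{\Lambda N\ell})$. If $N$ is large enough that $KHD\sqrt{\Lambda\ell/N}\le\Delta$, then with probability at least $1-p$,*
$$f(x_N)-f_\star\le2KHD\sqrt{\frac{\Lambda\log(8N^3/p)}N}.$$
*With $p=N^{-2}$, we also have $\mathbb E[f(x_N)-f_\star]\lesssim HD\sqrt{\Lambda\log N/N}$.*

*Proof.* The first claim is immediate. Applying Lemma 3.1(a,b) along finely subdivided segments shows that $f$ is $\kappa H$-Lipschitz. So $f(x_N)-f_\star\le\kappa HD+\kappa\eta H^2N$ always holds, and the failure event contributes $O(HD/\sqrt N)$ to the expectation. $\square$

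**Hidden Convexity and Preconditioning.** Assumption (A3) of Bhaskara et al. (2025) implies (A) with $A\equiv I$ and $D=2D_2/(\alpha\beta)$, in their notation; see Appendix B. Corollary 4.1 thus improves their $O(\epsilon^{-3})$ complexity to $O(\epsilon^{-2}\log(1/\epsilon))$.

Taking $P$ to be the identity and rescaling the oracle gives their matrix-transformed setting (A1). There we recover the $O(\sqrt{\log N/N})$ rate without momentum. We do need a bounded sublevel set, whereas they need only a bound on $\|x_\star\|$.

**Online Learning.** Suppose that the losses $C_t\circ P$ are drawn i.i.d. and that their gradients form an oracle satisfying (A) for the mean loss $f$. Summing Theorem 3.5 over $t$ shows that online gradient descent has pseudo-regret $\sum_{t\le N}(f(x_t)-f_\star)=\tilde O(\sqrt N)$. No Hessian compatibility is required, in contrast to the adversarial setting of Barakat et al. (2026).

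Under quadratic growth, the leading term of the complexity depends on $\rho$ only through logarithms.

**Corollary 4.2.** *Assume the first three parts of (A), and suppose that $f(x)-f_\star\ge\frac\mu2\|P(x)-P(x_\star)\|^2$ on $\mathcal X$. Let $\bar\mu=\mu\beta^2$ and $\gamma_0=\rho/\beta+\rho_A$. For $0<\epsilon<f(x_0)-f_\star$, there is a constant step size for which $f(x_N)-f_\star\le\epsilon$ with probability at least $1-p$, where*
$$N=\tilde O\Big(\frac{H^2}{\bar\mu\epsilon}+\frac{\gamma_0H^2}{\bar\mu^{3/2}\sqrt\epsilon}\Big).$$

*Proof.* By Lemma 3.1(a), $f(x_0)-f_\star\le2\kappa^2H^2/\bar\mu$. Hence, for any $\Delta\in[\epsilon,f(x_0)-f_\star]$, assumption (A) holds with $D^2=2\Delta/\bar\mu$ from any $\Delta$-suboptimal starting point.

Choose $\eta=\tilde\Theta(\min\{\epsilon,\sqrt{\bar\mu\epsilon}/\gamma_0\}/H^2)$ so that the second term in Theorem 3.5 is at most $\Delta/4$ for all such $\Delta$. The first term is at most $\Delta/4$ after $\lceil8K/(\eta\bar\mu)\rceil$ steps. Each block of this length therefore halves the bound on the suboptimality. Take a union bound over $\lceil\log_2((f(x_0)-f_\star)/\epsilon)\rceil$ blocks. $\square$

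For comparison, the stochastic term of Fatkhullin et al. (2023) is $\tilde O(L\sigma^2/(\bar\mu^2\epsilon))$, for $L$-smooth $f$, strongly convex $C$, and variance $\sigma^2$.

## 5 A Matching Lower Bound

On a convex function, averaging the iterates of constant-step SGD gives the rate $O(N^{-1/2})$. We now show that under hidden convexity the logarithm survives every form of averaging.

**Construction Outline.** We start from the classical maximum-of-coordinates function (Nemirovski and Yudin, 1983), on which each step explores a new coordinate. We add one more direction, along which the function decreases. We then choose $P$ to cancel the derivative in this direction at every iterate. The slope that can be canceled is governed by the matrix with entries $1/(j-i)$. This matrix has bounded norm, but its triangular part has logarithmic row sums, as in the study of triangular truncation (Kwapień and Pełczyński, 1970).

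**Theorem 5.1.** *There is an absolute constant $c_1>0$ with the following property. Let $\rho\ge1$, $N\ge\max\{2,\rho^4\}$, and $\eta>0$. There is an unconstrained instance of (A) in dimension $O(N)$, with exact subgradients, $\|J-I\|\le1/4$, and*
$$A\equiv I,\qquad H=2,\qquad\beta=1/2,\qquad\Delta=3,\qquad D=24,$$
*such that every convex combination $\bar x$ of the iterates $x_0,\dots,x_N$ of Algorithm 1 satisfies*
$$f(\bar x)-f_\star\ge c_1\sqrt{\frac{\rho\log N}N}.$$

*Proof.* Let $\epsilon=\sqrt{\rho\log N/N}$, and note that $\epsilon<1$. We consider three cases. In the first two, $P$ is the identity and the stated parameters are immediate.

*Case 1: $\eta\le1/(2N\epsilon)$.* Take $f(\tau)=\max\{\epsilon|\tau-1|,|\tau|-2\}$ and $x_0=0$. The iterates are $t\eta\epsilon\in[0,1/2]$. On this interval, $f-f_\star\ge\epsilon/2$.

*Case 2: $\eta\ge\epsilon$.* Take $f(\tau,z)=\max\{\frac\epsilon4|\tau-1|,|z|,|\tau|-2\}$ and $x_0=(0,\epsilon/2)$. The iterates alternate between $(0,\epsilon/2)$ and $(0,\epsilon/2-\eta)$. On the line $\tau=0$, we have $f-f_\star\ge\epsilon/4$.

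*Case 3: $1/(2N\epsilon)<\eta<\epsilon$.* Let
$$k=\lceil\sqrt N\rceil,\qquad\sigma=\min\{\eta,N^{-1/2}\},\qquad g=\sigma/\eta\le1 .$$
Write $x=(\tau,z)$, where $\tau\in\mathbb R$ and the coordinates of $z$ are indexed by $-k,\dots,N$. Define
$$Q_{ij}=\frac1{4(j-i)}\ \text{ if }0<|i-j|\le k,\qquad Q_{ij}=0\ \text{ otherwise}.$$
This is a finite section of a convolution operator whose Fourier symbol has modulus $\frac12|\sum_{l=1}^k\sin(l\omega)/l|$. The classical bound $|\sum_{l=1}^k\sin(l\omega)/l|\le2$ gives $\|Q\|\le1$.

*The transformation.* Let $\phi(y)=y/\sqrt{1+\|y\|^2}$, and define
$$P(\tau,z)=\Big(\tau,\ z+\frac{\sin(\rho\tau)}{8\rho}\,\phi(\rho Qz)\Big).$$
The map $\phi$ and its first two derivatives have norms at most $1$, $1$, and $3$. Hence $\|J-I\|\le1/4$, and $J$ is Lipschitz with constant $(1+2+3)\rho/8\le\rho$. In particular, $P$ is a diffeomorphism of the whole space. It fixes the hyperplane $\tau=0$ pointwise, and there
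$$J(0,z)=\begin{pmatrix}1&0\\ \phi(\rho Qz)/8&I\end{pmatrix}.\tag{7}$$

*The hidden slopes.* For $0\le t\le N$, let
$$z_t=-\sigma\sum_{j=-k}^{t-1}e_j,\qquad b_t=\tfrac18\langle e_t,\phi(\rho Qz_t)\rangle,$$
where the $e_j$ are the coordinate vectors. We have
$$\langle e_t,Qz_t\rangle=\frac\sigma4\sum_{l=1}^k\frac1l\ge\frac{\sigma\log N}8 .$$
The $i$th entry of $Qz_t$ vanishes if the window $[i-k,i+k]$ lies inside the block $[-k,t-1]$ or is disjoint from it. The remaining entries involve at most $4k$ coordinates of the block, namely those near its two ends. Thus $\|Qz_t\|\le2\sigma\sqrt k\le3N^{-1/4}\le3/\rho$, and so
$$\frac{\rho\sigma\log N}{64\sqrt{10}}\le b_t\le\frac18.\tag{8}$$

*The objective.* Let $f=C\circ P$, where
$$C(\tau,y)=\max\Big\{\max_{0\le i\le N}g\,(y_i-b_i\tau),\ \|(\tau,y)\|-3\Big\}.$$
The oracle uses the active affine piece of smallest index whenever one is active. We start at $x_0=(0,z_0)$.

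We claim that $x_t=(0,z_t)$ for all $t\le N$. Since $\|z_t\|\le\sqrt2$, we have $C(0,z_t)=0$, and the first active piece at this point has index $t$. By (7) and the definition of $b_t$,
$$\nabla f(0,z_t)=J(0,z_t)^\top(-gb_t,\ ge_t)=(0,\ ge_t).$$
As $\eta g=\sigma$, the next iterate is $(0,z_{t+1})$. This proves the claim.

The stated parameters are valid. Indeed, $\|\nabla f\|\le2$ and $-3\le f_\star\le f(x_0)=0$. Moreover, $f(x)-f_\star\le3$ implies $\|P(x)\|\le6$, and hence $\|P(x)-P(x_\star)\|\le12=\beta D$.

Every convex combination $\bar x$ of the iterates has $\tau=0$ and $N$th coordinate zero. So $f(\bar x)\ge0$. On the other hand, $P$ is onto, so $f_\star\le C(1,0)=-g\min_tb_t$. Finally,
$$g\sigma=\min\Big\{\eta,\frac1{N\eta}\Big\}\ge\frac1{2N\epsilon}.$$
Together with (8), this gives
$$f(\bar x)-f_\star\ge\frac{\rho\log N}{128\sqrt{10}\,N\epsilon}=\frac\epsilon{128\sqrt{10}}.\qquad\square$$

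For these instances $\Lambda=1+48\rho$. Corollary 4.1 and Theorem 5.1 therefore show that, for large $N\ge\rho^4$, the worst-case error of optimally tuned constant-step SGD on this class is $\Theta(\sqrt{\rho\log N/N})$. This holds for the last iterate, for the best iterate, and for the best convex combination of the iterates.

## 6 Conclusion

We have determined the rate of constant-step SGD on hidden convex functions whose transformation has a Lipschitz Jacobian. It is within a factor $\sqrt{\log N}$ of the optimal convex rate, and this factor comes from the area that the trajectory encloses across time scales.

Our lower bound concerns constant step sizes only, and it would be interesting to know if a varying schedule lets SGD avoid the logarithm. Our concentration argument uses bounded stochastic gradients; we do not know if bounded variance gives the same rate. Another question is the exact rate of SGD when the Jacobian is only Hölder continuous.

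## A Missing Proof in Section 3

*Proof of Lemma 3.1.* (a) By the convexity of $C$,
$$f(x)-f(u)\le\langle\nabla C(P(x)),P(x)-P(u)\rangle=\langle\nabla f(x),v(x,u)\rangle .$$
The curve $\tau\mapsto P^{-1}((1-\tau)P(x)+\tau P(u))$, for $\tau\in[0,1]$, stays in $\mathcal X$. It starts at $x$ with velocity $-v(x,u)$. This gives the claim about normal vectors.

(b) Taylor's formula gives $\|P(u)-P(x)-J(x)(u-x)\|\le\frac\rho2\|u-x\|^2$. Now apply $J(x)^{-1}$.

(c) We have the identity
$$v(x,u)-v(y,u)-(x-y)=\big(v(x,y)-(x-y)\big)+J(x)^{-1}(J(y)-J(x))\,v(y,u).$$
Here $\|x-y\|\le2r$, and $\|v(y,u)\|\le3r/2$ by (b). So the right side has norm at most $3\gamma r\|x-y\|$. Next,
$$
\begin{aligned}
\psi(x,u)-\psi(y,u)={}&B(x)\big(v(x,u)-v(y,u)-(x-y)\big)\\
&+(B(x)-B(u))(x-y)+(B(x)-B(y))\,v(y,u).
\end{aligned}
$$
This has norm at most $(3\kappa+1+3/2)\gamma r\|x-y\|\le6\kappa\gamma r\|x-y\|$.

(d) For $\tau\in[0,\lambda]$, let $z_\tau=P^{-1}((1-\tau)P(x)+\tau P(y))$. Then $v(x,z_\tau)=\tau v(x,y)$. Whenever $\|z_\tau-x\|\le1/\gamma$, part (b) gives
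$$\|z_\tau-x\|\le2\tau\|v(x,y)\|\le1/(2\gamma).$$
Since $z_0=x$ and the curve is continuous, this bound holds for all $\tau\in[0,\lambda]$. Take $z=z_\lambda$. The bound on $f(z)$ follows from the convexity of $C$. $\square$

## B Missing Proof in Section 4

We check that assumption (A3) of Bhaskara et al. (2025) implies (A). There, $\mathcal X=\mathbb R^d$, $x_0=0$, the map $P$ is a bijection of $\mathbb R^d$, and the oracle is unbiased and bounded by $H$. The Jacobian satisfies our two conditions and also $\|J\|\le1/\alpha$. Further, there are radii $D_1,D_2$ with
$$\max_{\|x\|=D_1}f(x)\le\min_{\|y\|=D_2}f(y),$$
and, as in their analysis, $\|x_\star\|\le D_2$. Let $\Delta=f(0)-f_\star$, which we may assume is positive. It remains to bound the corresponding sublevel set.

The preimage under $P$ of a line through $P(0)$ is unbounded in both directions. It therefore meets the sphere of radius $D_1$ on both sides of $0$. By convexity along this line, $f(0)\le\max_{\|x\|=D_1}f(x)$. Hence $f-f_\star\ge\Delta$ on the sphere of radius $D_2$.

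Now let $\|x\|>D_2$. The preimage of the segment from $P(x)$ to $P(x_\star)$ meets that sphere at some fraction $\tau>0$ of the way. By convexity, $\Delta\le(1-\tau)(f(x)-f_\star)$, so $f(x)-f_\star>\Delta$. Thus every $\Delta$-suboptimal point $x$ has $\|x\|\le D_2$, and so $\|P(x)-P(x_\star)\|\le2D_2/\alpha$. We may therefore take $D=2D_2/(\alpha\beta)$. $\square$
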